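# Marginal Sufficiency in Multilabel Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Many multilabel metrics are maximized by post-processing the conditional probabilities of the individual labels. We determine all continuous population metrics with this property, for finite prediction sets and randomized classifiers. The marginals always suffice, even if the post-processing may be tuned on the full joint distribution, exactly when the Bayes utility is determined by the law of the marginals and the unconditional law of the labels. For Lipschitz metrics the characterization is stable, with constants independent of the number of labels: if marginal rules never lose more than $G$, then conditional label dependence moves the Bayes utility by $O(G^{1/3})$. For bounded instance-wise metrics the bound is $O(G^{1/2})$, and both exponents are optimal. For analytic, strictly monotone metrics and label laws of full support, we show that thresholding the marginals is always optimal if and only if the metric is a function of the label-wise confusion matrices and the label law. Applications include a plug-in algorithm that needs no jointly annotated instances, and an explicit classification of monotone averaged metrics in the decision-theoretic setting.

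## 1 Introduction

A multilabel learner must decide how much of the dependence between labels to model. Given an instance, $M$ labels have a joint distribution with $2^M-1$ parameters, but only $M$ marginals. Whether the marginals are enough depends on the metric: they are for Hamming loss, and they are not for subset accuracy or the instance-wise $F$-measure [4, 15]. Koyejo, Natarajan, Ravikumar and Dhillon [7] proved that thresholding the marginals is optimal for averaged linear-fractional metrics under empirical utility maximization (EUM). They asked for results beyond averaged metrics, and for general results under decision-theoretic analysis (DTA). We answer the underlying question in both settings: *for which metrics do the marginals suffice?*

We regard a metric as any continuous function of the joint law of the prediction and the label vector. We also adopt a weak notion of sufficiency, suggested by the observation in [7] that the joint distribution acts on the optimal classifier only through a threshold. The classifier may see an instance only through its marginals, but it may be tuned with full knowledge of the distribution. One might expect this freedom to admit metrics for which conditional dependence affects the achievable utility, yet can be absorbed by tuning.

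Our key result is that there are no such metrics (Theorem 1). The same holds with any family of label statistics in place of the marginals. The proof gradually converts one dependence structure into another using two operations: forgetting information, and revealing information that changes no marginal. For Lipschitz metrics, the number of operations needed does not depend on $M$, which gives a stability theorem with optimal exponents (Theorem 2). We then turn to threshold rules. We prove a necessary condition for continuous metrics (Theorem 3) and an exact characterization for analytic, strictly monotone ones (Theorem 4), both for label laws of full support.

For the latter class, whenever the marginals suffice, a consistent classifier can be learned without seeing two labels of the same instance (Section 4). We also list the monotone micro- and instance-averaged metrics for which thresholding ($M\ge2$) or the marginals ($M\ge3$) suffice under DTA (Section 5).

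### 1.1 Related Work

Earlier work gives sufficient conditions or studies particular metrics. Dembczyński et al. [4] distinguish conditional from unconditional label dependence and show that its relevance depends on the loss. The rank loss is treated in [3], and precision and recall at $k$ in [9]. Waegeman et al. [15] show that the marginals do not determine the instance-wise $F$-measure maximizer, and Zhang [17, 18] proves dimension lower bounds for convex surrogates of the $F$ and Jaccard measures. Closest to our work are [7] and its extensions by Wang et al. [16] and Schultheis et al. [13, 14], which use marginals to optimize metrics built from label-wise confusion matrices. Mohri and Zhong [10] give surrogate guarantees for the family of [7]. The sufficiency directions of our theorems follow the reasoning of this literature. To our knowledge, the converses for non-decomposable metrics and the stability bounds are new.

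For a metric that is the expectation of a loss matrix, the relevant statistics can be read from the cells of optimal predictions [1, 8, 12]. We use this standard geometry in Lemma 9, along with the first-order optimality condition of Narasimhan et al. [11]. The operation of forgetting is Blackwell's garbling [2]. Our main lemma uses an auxiliary distribution that is restored after every step, an idea familiar from catalysis in quantum information [5, 6].

## 2 A Framework for Marginal Sufficiency

Let $\mathcal Y=\{0,1\}^M$ and let $\mathcal A$ be a finite set of predictions, such as label vectors, rankings or sets of $k$ labels. A classifier $\mathbf f$ maps an instance to a distribution on $\mathcal A$. Under a distribution $\mathbb P$ of $(X,Y)$, its *joint matrix* is
$$C(\mathbf f,\mathbb P)(a,y)=\mathbb P(\mathbf f(X)=a,\ Y=y).$$
A *metric* is a function $\Psi$ of the joint matrix. The Bayes utility is
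$$\mathcal U^*(\mathbb P)=\max_{\mathbf f}\Psi(C(\mathbf f,\mathbb P)).$$
The achievable matrices form a compact convex set, so the maximum is attained when $\Psi$ is continuous.

The *label law* $q$ is the unconditional law of $Y$. Write $\mathcal C_q$ for the joint matrices with label law $q$, and $\mathcal P_q$ for the distributions with label law $q$ on standard Borel instance spaces. Distances are in total variation, normalized to lie in $[0,1]$.

**Examples.** Micro- and macro-averaged metrics are functions of the $M$ binary confusion matrices, which are linear in $C$. An *instance-wise* metric has the form $\Psi(C)=\sum_{a,y}C(a,y)u(a,y)$. More generally, the expectation of any function of $N$ iid prediction–label pairs is a polynomial in $C$. Thus the framework contains the DTA utilities of [7], and their EUM utilities wherever the outer function is continuous.

### 2.1 Rules Based on Label Statistics

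Fix a statistic $s:\mathcal Y\to\mathbb R^d$ and let $\eta(x)=\mathrm E[s(Y)\mid X=x]$. The marginals correspond to $s(y)=y$. The marginals of order $k$ correspond to all products of at most $k$ labels.

An *$s$-rule* is a classifier of the form $h(\eta(x))$, where $h$ may depend arbitrarily on $\mathbb P$. If $\mathbb P^s$ is the law of $(\eta(X),Y)$, the best $s$-rule loses
$$\operatorname{Gap}(\mathbb P)=\mathcal U^*(\mathbb P)-\mathcal U^*(\mathbb P^s).$$
We say that $s$ *suffices at $q$* if this gap vanishes on $\mathcal P_q$.

Two distributions are *twins* if they have the same label law and the same law of $\eta(X)$. The *moment table* of a joint matrix is
$$\operatorname{Mom}(C)=\Big(\sum_yC(a,y),\ \sum_yC(a,y)s(y)\Big)_{a\in\mathcal A}.$$

Finally, lowering $\Psi$ at matrices that are never optimal changes no Bayes classifier. We remove this freedom by passing to the *envelope*
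$$\overline\Psi(C)=\max_K\Psi(KC),$$
where $K$ ranges over randomized relabelings of the predictions. Equivalently, $\overline\Psi(C)=\mathcal U^*(C)$, with $C$ viewed as a distribution whose instance space is $\mathcal A$. The envelope has the same Bayes utility as $\Psi$ and agrees with $\Psi$ at every Bayes optimal matrix.

## 3 Characterizing the Metrics for Which Marginals Suffice

Our first result assumes no smoothness, convexity or monotonicity.

**Theorem 1.** *Fix a label law $q$ and a statistic $s$, and let $\Psi$ be continuous on $\mathcal C_q$. The following are equivalent.*

1. *The statistic $s$ suffices at $q$.*
2. *Twins in $\mathcal P_q$ have the same Bayes utility.*
3. *On $\mathcal C_q$, the envelope $\overline\Psi$ is a function of the moment table.*

The proof is in Appendices A.1 and A.2. It also shows that, under these conditions, an optimal $s$-rule remains optimal for every twin after a relabeling of its outputs. The label law itself may still matter. For example, it may set the costs in a weighted Hamming loss.

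We next allow the marginals to be only approximately sufficient. Take $s(y)=y$, fix $b\in[0,\frac12]$, and consider all distributions whose label frequencies $\mathbb P(Y_m=1)$ lie in $[b,1-b]$. Over this family, define
$$G=\sup_{\mathbb P}\operatorname{Gap}(\mathbb P),\qquad D=\sup_{\text{twins }\mathbb P,\tilde{\mathbb P}}|\mathcal U^*(\mathbb P)-\mathcal U^*(\tilde{\mathbb P})|.$$
Appendix A.2 shows that $D/2$ is the uniform distance from $\overline\Psi$ to the functions of the moment table and the label law.

**Theorem 2.** *The following hold for every $b$.*

1. *If $\Psi$ is $L$-Lipschitz on the joint matrices with label frequencies in $[b,1-b]$, then $G\le D\le 7L^{2/3}G^{1/3}$.*
2. *If $\Psi$ is instance-wise with $0\le u\le1$, then $G\le D\le4\sqrt G$.*
3. *Neither exponent can be increased with a constant independent of $M$. Specifically, let $k\ge2$ be an integer, $\tau=1/(4k)$, $2^M\ge6k+3$ and $\mathcal A=\mathcal Y$. There is a metric as in part 2 with $G\le2\tau^2$ and $D\ge\tau/4$. There is also a $3$-Lipschitz metric with $G\le4\tau^3$ and $D\ge\tau/8$.*

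The proof is in Appendix A.3. The bounds involve neither $M$ nor $|\mathcal A|$. For instance-wise metrics and $b=0$, part 2 has a concrete reading. As a function of a distribution $p$ on $\mathcal Y$, the optimal utility $\max_a\mathrm E_p\,u(a,Y)$ has uniform distance at most $2\sqrt G$ from the functions
$$\psi(\mathrm E_pY)+\mathrm E_p\,c(Y).\tag{1}$$

### 3.1 Threshold Rules

From now on $\mathcal A=\mathcal Y$. Write $\eta_m(x)=\mathbb P(Y_m=1\mid x)$. In a *threshold rule*, each bit is either $[\![\eta_m(x)>\delta_m]\!]$ or $[\![\eta_m(x)<\delta_m]\!]$, with randomization allowed on ties. *Thresholding suffices at $q$* if every distribution in $\mathcal P_q$ has a Bayes optimal threshold rule.

**Theorem 3.** *Let $q$ have full support and let $\Psi$ be continuous on $\mathcal C_q$. If thresholding suffices at $q$, then the Bayes utility on $\mathcal P_q$ depends only on the $M$ separate laws of $\eta_1(X),\dots,\eta_M(X)$.*

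The proof is in Appendix A.4. For such a metric, even the dependence between the marginals across instances is irrelevant.

To describe $\Psi$ itself, call it *regular at $q$* if:

- it is continuous on $\mathcal C_q$, and real analytic where all entries are positive;
- the perfect matrix $\operatorname{diag}(q)$ is its only maximizer on $\mathcal C_q$;
- at every positive matrix, its gradient $A$ satisfies $A(y,y)>A(v,y)$ for $v\ne y$.

The last condition is strict monotonicity: correcting a prediction helps. The gradient on $\mathcal C_q$ is defined up to adding a function of $y$, which affects none of our statements.

**Theorem 4.** *Let $q$ have full support and let $\Psi$ be regular at $q$.*

1. *A statistic $s$ suffices at $q$ if and only if $\Psi$ is a function of the moment table on $\mathcal C_q$. Equivalently, all gradient differences $A(v,\cdot)-A(v',\cdot)$ at positive matrices lie in $\operatorname{span}(1,s_1,\dots,s_d)$.*
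2. *Thresholding suffices at $q$ if and only if $\Psi$ is a function of the $M$ binary confusion matrices on $\mathcal C_q$.*

The proof is in Appendix A.5. By part 1, a regular metric has a unique smallest sufficient space of statistics, spanned by the constants and its gradient differences. Part 2 identifies exactly how far optimality of thresholding extends among regular metrics.

## 4 Consistent Plug-in Estimation without Joint Annotations

Sufficiency was defined to allow tuning on fully annotated data. For regular metrics, Theorem 4 makes such data unnecessary, since any dependence structure compatible with the marginals and the label law will do.

---

**Algorithm 1:** Plug-in estimator from separate samples

**Input:** a sample of $(X,Y_m)$ for each $m$; independently, $N$ unlabeled instances and $N$ label vectors without instances; a grid size $B$.

1. Estimate each $\eta_m$ by $\hat\eta_m$. Let $z(x)$ be a point of $\{0,1/B,\dots,1\}^M$ nearest to $\hat\eta(x)$.
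2. Compute the empirical laws $\hat w$ of $z(X)$ and $\hat q$ of $Y$.
3. Among the laws of $(Z,Y)$ with $Z\sim\hat w$ and $\mathrm E[Y\mid Z]=Z$, choose a law $\hat{\mathbb P}$ whose label law is closest to $\hat q$.
4. Choose $\hat h$ maximizing $\Psi(C(h,\hat{\mathbb P}))$.

**Return:** $\hat h(z(x))$.

---

**Theorem 5.** *Let $\mathbb P\in\mathcal P_q$, with $q$ of full support. Suppose that $\Psi$ is regular at $q$ and continuous on a neighborhood of $\mathcal C_q$, and that the marginals suffice at $q$. If $\mathrm E|\hat\eta_m(X)-\eta_m(X)|\to0$ for all $m$, $B\to\infty$ and $B^M/N\to0$, then the utility of Algorithm 1 converges in probability to $\mathcal U^*(\mathbb P)$.*

The proof is in Appendix A.6. The theorem concerns the information needed for learning. The algorithm is not computationally efficient for large $M$.

## 5 Averaged Metrics under Decision-Theoretic Analysis

On $N$ test instances, let $\mathrm{TP}$, $\gamma$ and $\pi$ count the true positives, predicted positives and actual positives among the $NM$ entries. A micro-averaged sample metric is a function $u(\mathrm{TP},\gamma,\pi)$. As in [7], its DTA utility is its expectation when a classifier is applied to each of $N$ iid instances. The DTA utility of an instance-averaged metric is the case $N=1$.

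Call $u$ *monotone* if correcting an entry never decreases it and, for every array of true labels, the correct prediction is its only maximizer.

**Corollary 6.** *Let $N\ge1$ and let $u$ be monotone. Here sufficiency refers to the DTA utility, at all label laws of full support.*

1. *For $M\ge2$, thresholding suffices if and only if $u=c(\pi)+\alpha\gamma+\lambda\,\mathrm{TP}$ for a function $c$ and constants $\alpha,\lambda$.*
2. *For $M\ge3$, the marginals suffice if and only if $u=c(\pi)+\alpha(\gamma)+\beta(\gamma)\pi+\lambda(\gamma)\,\mathrm{TP}$ for functions $c,\alpha,\beta,\lambda$.*
3. *For $M\ge2$ and the $F_1$ measure $2\mathrm{TP}/(\gamma+\pi)$, with $0/0=1$, even the marginals of order $M-1$ do not suffice.*

The proof is in Appendix A.7. Within this family, optimality of thresholding carries over from EUM to DTA only for weighted Hamming accuracy, up to a term that ignores the prediction. The class in part 2 is strictly larger. It contains Hamming accuracy minus a small multiple of the squared counting error $(\gamma-\pi)^2$.

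## 6 Conclusions and Future Work

We have characterized the continuous population metrics that can be maximized from label marginals, or from any other fixed label statistics. For marginals and Lipschitz metrics, the characterization is stable uniformly in the number of labels. Two questions remain open: whether Theorem 3 has a similar stable version, and how the stability constant behaves for higher-order marginals. Our results concern population optimality, and leave room for finite-sample benefits of modeling label dependence.

# Appendix A: Proofs

## A.1 An Exchange Lemma

Represent a distribution on a finite instance space by the list of its rows $\mathbb P(x,\cdot)\in\mathbb R_+^{\mathcal Y}$, omitting zero rows. We allow lists of any positive total mass, and normalize before evaluating $\mathcal U^*$. Write $|r|=\sum_yr(y)$. Call rows *alike* if they have the same value of $\sum_yr(y)s(y)/|r|$. We use three facts.

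**(F1)** Merging rows, that is, replacing them by their sum, cannot increase $\mathcal U^*$. Cutting a row into proportional pieces does not change $\mathcal U^*$.

**(F2)** Suppose $\mathcal L'$ is obtained from $\mathcal L$ by cutting any number of rows, each into pieces that are alike. Then $\mathcal U^*(\mathcal L')\le\mathcal U^*(\mathcal L)+\operatorname{Gap}(\mathcal L')$. Indeed, an $s$-rule treats all pieces of a row identically, so it is a classifier for $\mathcal L$.

**(F3)** Let $\omega$ be a nondecreasing modulus of continuity of $\Psi$. Two distributions at distance $t$ on one instance space have Bayes utilities within $\omega(t)$, since applying a classifier cannot increase total variation.

Let $C$ and $\tilde C$ have the same label law and moment table, with rows $r_a$ and $\tilde r_a$. Suppose that vectors $e_a\ge0$ have been chosen so that *all the rows $r_a+e_a$ are alike*. Put $\kappa=\sum_a|e_a|$. For integers $n,R\ge1$, define
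$$r_a^j=r_a+\tfrac jne_a,\qquad \tilde r_a^j=\tilde r_a+\tfrac jne_a .$$
Let $\mathcal Z$ be the list of all $r_a^j$ with $1\le j\le n-1$ and all $\tilde r_a^j$ with $2\le j\le n$. Its mass is $2(n-1)+\kappa(n-1/n)$. For $0\le i\le R$, let $\mathcal L_i$ consist of $\frac1R\mathcal Z$ and, for each $a$, the three rows
$$\big(1-\tfrac iR\big)r_a,\qquad\big(1-\tfrac iR\big)\tfrac1ne_a,\qquad\tfrac iR\,\tilde r_a^1 .$$
Since $\sum_ar_a=\sum_a\tilde r_a$, the sum of the rows of $\mathcal L_i$ does not depend on $i$.

**Lemma 7.** *Suppose that $\operatorname{Gap}\le G$ for all distributions with the common label law of the lists $\mathcal L_i$. Then*
$$\mathcal U^*(\mathcal L_R)\le\mathcal U^*(\mathcal L_0)+RG.\tag{2}$$
*If $\omega$ is valid on the matrices having either that label law or the label law of $C$, then*
$$\overline\Psi(\tilde C)\le\overline\Psi(C)+RG+2\omega\Big(\frac{\xi}{1+\xi}\Big),\qquad \xi=\frac\kappa n+\frac{(2+\kappa)n}R.\tag{3}$$

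**Proof.** We transform $\mathcal L_i$ into $\mathcal L_{i+1}$. First cut off the proportional pieces $r_a/R$ and $e_a/(nR)$. Together with $\frac1R\mathcal Z$, and in units of $1/R$, we now hold for each $a$ the rows
$$r_a^0,\dots,r_a^{n-1},\qquad\tilde r_a^2,\dots,\tilde r_a^n,\qquad e_a/n.$$

For $1\le j\le n-1$, merge $r_a^{j-1}$ with $\tilde r_a^{j+1}$. Merge all the remaining rows $r_a^{n-1}$ and $e_a/n$, over all $a$, into a single row. By (F1), the Bayes utility has not increased. The merged rows satisfy
$$r_a^{j-1}+\tilde r_a^{j+1}=r_a^j+\tilde r_a^j,\qquad\sum_a\big(r_a^{n-1}+\tfrac1ne_a\big)=\sum_a\tilde r_a^n .$$

Cut each merged row into the summands on the right. The rows $r_a^j$ and $\tilde r_a^j$ are alike because the moment tables agree. The rows $\tilde r_a^n$ are all alike for the same reason and by the choice of $e_a$. By (F2), these cuts together increase the Bayes utility by at most $G$.

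We now hold $\mathcal Z$ again, along with one copy of each $\tilde r_a^1$. Merging proportional rows gives $\mathcal L_{i+1}$. Summing over $i$ proves (2).

Finally, $\mathcal L_0$ is $C$ plus nonnegative mass at most $\xi$, and $\mathcal L_R$ is $\tilde C$ plus nonnegative mass at most $\xi$. After normalization they are within $\xi/(1+\xi)$ of $C$ and $\tilde C$, respectively. Thus (F3) gives (3). ∎

## A.2 Proof of Theorem 1

*1 implies 3.* Let $C,\tilde C\in\mathcal C_q$ have the same moment table. Take $e_a=q-r_a\ge0$. Every $r_a+e_a$ equals $q$, and $\sum_ae_a$ is a multiple of $q$. Hence each $\mathcal L_i$ has label law $q$. Apply (3) with $G=0$ and $R=n^2$, and let $n\to\infty$. This gives $\overline\Psi(\tilde C)\le\overline\Psi(C)$, and symmetry gives equality.

*3 implies 1 and 2.* Let $\mathbb P,\tilde{\mathbb P}$ be twins and let $\mathbf f$ be Bayes optimal for $\tilde{\mathbb P}$. Define the $s$-rule $h(\eta)=\tilde{\mathrm E}[\mathbf f(X)\mid\eta]$. Put $\tilde C=C(\mathbf f,\tilde{\mathbb P})$ and $C=C(h,\mathbb P)$. Both matrices have moment table $(\mathrm E\,h_a(\eta),\ \mathrm E\,h_a(\eta)\eta)_a$. A relabeling of $h$ is again an $s$-rule, so
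$$\mathcal U^*(\tilde{\mathbb P})-\mathcal U^*(\mathbb P)\le\mathcal U^*(\tilde{\mathbb P})-\mathcal U^*(\mathbb P^s)\le\overline\Psi(\tilde C)-\overline\Psi(C).\tag{4}$$
Under condition 3 the right side is zero. Symmetry gives condition 2, and taking $\tilde{\mathbb P}=\mathbb P$ gives condition 1.

*2 implies 3.* Matrices in $\mathcal C_q$ with the same moment table are twins when viewed as distributions. ∎

Inequality (4) holds without assuming any of the three conditions. Together with the last observation, it shows that $D$ is the largest oscillation of $\overline\Psi$ over matrices with a common moment table and label law. Taking midpoints of these oscillations gives the interpretation of $D/2$ in Section 3. Taking $\tilde{\mathbb P}=\mathbb P$ in (4) gives $G\le D$.

## A.3 Proof of Theorem 2

Let $C,\tilde C$ have the same moment table and the same label law $q$. Use the reflected rows
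$$e_a(y)=r_a(\mathbf 1-y).$$
Every $r_a+e_a$ has all normalized marginals equal to $\frac12$, and $\kappa=1$.

Let $\bar q$ be the reflection of $q$. The rows of $\mathcal L_i$ sum to
$$\Big(1+\frac{2(n-1)}R\Big)q+\Big(\frac1n+\frac{n-1/n}R\Big)\bar q .$$
Both $q$ and $\bar q$ have label frequencies in $[b,1-b]$. So does their mixture, and Lemma 7 applies.

**Part 1.** With $R=3n^2$ we have $\xi=2/n$, so (3) gives
$$D\le3n^2G+\frac{4L}{n+2}.$$
If $G=0$, let $n\to\infty$. Otherwise $0<G\le L$, and the choice $n=\lfloor(L/G)^{1/3}\rfloor$ gives the result.

**Part 2.** Let $\phi(r)=\max_a\sum_yu(a,y)r(y)$. This function is nondecreasing and satisfies $\phi(r)\le|r|$. The Bayes utility of a list is the sum of $\phi$ over its rows, divided by its mass.

Take $R=1$, so that both lists have mass $3n-1$. The contributions of $\mathcal Z$ cancel in (2), leaving
$$\overline\Psi(\tilde C)\le\sum_a\phi(\tilde r_a^1)\le\overline\Psi(C)+\frac1n+(3n-1)G.$$
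For $0<G<\frac1{16}$, take $n=\lceil(3G)^{-1/2}\rceil$. Then $D\le2\sqrt{3G}+2G\le4\sqrt G$. For $G\ge\frac1{16}$ use $D\le1$, and for $G=0$ let $n\to\infty$.

To obtain (1), consider the functions of that form with $\psi$ continuous. By the Hahn–Banach and Riesz theorems, the distance from $\phi$ to this subspace, if positive, equals $\int\phi\,d\mu$ for a signed measure $\mu$ of norm one annihilating the subspace. Thus $\mu=(\mu'-\mu'')/2$ for probability measures $\mu',\mu''$ on the simplex with the same mean and the same law of $\mathrm E_pY$. These define twins, so the distance is at most $D/2$.

**Part 3.** Let $\sigma(y)=2y_1-1$ and $\chi(y)=(-1)^{y_2+y_3}$. Write $t$ and $z$ for their conditional means, so that $t$ is a function of the marginals. Let $\Gamma=\tau\mathbb Z\cap[-\frac14,\frac14]$ and
$$H(x)=\max_{a\in\Gamma}\,(ax-a^2/2).$$
A maximizer $a(x)$ is a point of $\Gamma$ nearest to $x$. The function $H$ is $\frac14$-Lipschitz, and equals $|x|/4-1/32$ for $|x|\ge\frac14$. Interpret each predicted label vector as a pair $(a,a')$ through a fixed surjection $\mathcal Y\to\Gamma\times\{-1,0,1\}$. One exists because the target has $6k+3$ elements.

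For the instance-wise example, use $u+\frac12$, where
$$u=a(\sigma+\tau\chi)-a^2/2.$$
It takes values in $[0,1]$. The optimal conditional mean of $u$ is $H(t+\tau z)$. The marginal rule $a(t)$ has conditional regret at most
$$\big(a(t+\tau z)-a(t)\big)\tau z\le2\tau^2\,[\![\,|t|\le3/8\,]\!].\tag{5}$$
Hence $G\le2\tau^2$.

Now let $X$ be uniform on $\{-1,1\}$ and set
$$\mathbb P^\pm(y\mid X)=2^{-M}\big(1+\tfrac X2\sigma(y)\pm\tfrac X2\chi(y)\big).$$
These are twins with uniform label law, $t=X/2$ and $z=\pm X/2$. Their Bayes utilities differ by $H(\frac{1+\tau}2)-H(\frac{1-\tau}2)=\tau/4$.

For the second example, let $\Psi=\max(\mathrm E\,u_1,\mathrm E\,u_2)$, where
$$u_1=u+a'\sigma,\qquad u_2=a\sigma-a^2/2+a'\sigma+\tfrac12[\![a'=0]\!].$$
Since $|u_i|\le\frac32$, this metric is $3$-Lipschitz. Its Bayes utility is $\max(V_1,V_2)$, with
$$V_1=\mathrm E\big[H(t+\tau z)+|t|\big],\qquad V_2=\mathrm E\big[H(t)+\max(|t|,\tfrac12)\big].$$
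A marginal rule attains $V_2$, so a positive gap requires $V_1>V_2$. In that case $\mathrm E(\frac12-|t|)_+<\tau/4$, and therefore $\mathbb P(|t|\le\frac38)\le2\tau$. By (5), a marginal rule comes within $4\tau^3$ of $V_1$. Thus $G\le4\tau^3$.

The twins $\mathbb P^\pm$ share the value of $V_2$ and have $V_1=V_2\pm\tau/8$. Hence $D\ge\tau/8$. ∎

## A.4 Proof of Theorem 3

Let $\Delta$ be the simplex of distributions on $\mathcal Y$. The achievable matrices depend only on the law of the posterior $p=\mathbb P(Y=\cdot\mid X)$, because a classifier may be averaged given $p$. We may therefore take $p$ as the instance. Call a distribution *diffuse* if $p$ has a density on $\Delta$ bounded above and away from zero. We identify such a distribution with its density.

**Lemma 8.** *Let $q$ have full support. For $\mathbb P\in\mathcal P_q$ and $0<\epsilon<1$, there is a diffuse $\mathbb P_\epsilon\in\mathcal P_q$ such that any matrix achievable under either distribution is within $2\epsilon$ of one achievable under the other. The law of $\eta_m$ under $\mathbb P_\epsilon$ is determined by its law under $\mathbb P$.*

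**Proof.** Fix a density on $\Delta$ with mean $q$, bounded above and away from zero. A mixture of the uniform laws on $\Delta$ and on a suitable small ball will do. Draw $W$ independently from this density. Replace $p$ by $W$ with probability $\epsilon$, and by $(1-\epsilon)p+\epsilon W$ otherwise.

The result is diffuse, has mean $q$, and has the last stated property. Include $W$ and the coin in the instance of both distributions. They are then within $2\epsilon$ in total variation. ∎

For a threshold rule $\mathbf f$ on a diffuse distribution, let $J=\{m:0<\delta_m<1\}$. The bits outside $J$ are almost surely constant. Let $\mathcal A_{\mathbf f}$ be the set of predictions with those constant bits. The linear map $p\mapsto\mathrm E_pY$ takes the interior of $\Delta$ onto $(0,1)^M$. Hence each prediction in $\mathcal A_{\mathbf f}$ is made on a region with nonempty interior.

**Lemma 9.** *Suppose that this $\mathbf f$ maximizes $\langle A,C\rangle$ among classifiers with values in $\mathcal A_{\mathbf f}$. Then there are a function $c$ and numbers $w_m$ such that*
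$$A(v,y)=c(y)+\sum_{m\in J}w_mv_m(y_m-\delta_m)\qquad(v\in\mathcal A_{\mathbf f}).\tag{6}$$

**Proof.** Each $v$ maximizes $\langle A(v,\cdot),p\rangle$ almost everywhere on its region, and so on the closure of that region. If $v,v'$ differ only in bit $m$, their closed regions share a relatively open piece of the hyperplane $\mathrm E_pY_m=\delta_m$. Thus $A(v',y)-A(v,y)$ is a multiple of $y_m-\delta_m$.

Sum these differences around a square in bits $m$ and $m'$. The functions $y_m-\delta_m$ and $y_{m'}-\delta_{m'}$ are linearly independent, so the multiple for bit $m$ does not depend on bit $m'$. This gives (6). ∎

We now prove the theorem. By Lemma 8 and continuity, it is enough to compare diffuse densities $\rho_0,\rho_1$ with mean $q$ and the same law of each $\eta_m$. Choose $c_0>0$ with $\rho_0,\rho_1\ge2c_0$, and put $g=\rho_1-\rho_0$.

Let $S$ be the set of bounded densities with mean $q$ and Bayes utility at least $\mathcal U^*(\rho_0)$. Define
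$$d(t)=\inf_{\rho\in S}\|\rho-\rho_0-tg\|_\infty,\qquad0\le t\le1.$$
This function is Lipschitz, and $d(0)=0$.

The infimum is attained. Indeed, take a minimizing sequence $\rho^k$ with Bayes classifiers $\mathbf f^k$, and write $f_v^k$ for the probability of predicting $v$. Along a subsequence, all the functions $\rho^kf_v^k$ converge weak\* in $L^\infty$. Their limits define a density and a classifier whose joint matrix is the limit of the joint matrices. Continuity of $\Psi$ puts this density in $S$, and the norm is weak\* lower semicontinuous.

Fix $t<1$ with $d(t)<c_0$, and let $\rho$ attain $d(t)$. Then $\rho\ge c_0$. Let $\mathbf f$ be a Bayes optimal threshold rule for $\rho$. For a bounded function $k$, let $C[k]$ be the matrix with rows $\int f_v(p)k(p)\,p\,dp$, $v\in\mathcal A_{\mathbf f}$. Consider the convex cone
$$\mathcal K=\big\{\lambda\big(C(\mathbf f',\rho)-C[\rho]\big):\ \lambda\ge0,\ \mathbf f'\text{ has values in }\mathcal A_{\mathbf f}\big\}.$$

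Every $A$ in the polar cone of $\mathcal K$ has the form (6). For such $A$, the function $\langle A(\mathbf f(p),\cdot),p\rangle$ is a linear function of $p$ plus a sum of functions of single marginals. Its integral against $g$ vanishes, so $\langle A,C[g]\rangle=0$. By the bipolar theorem, $-C[g]$ lies in the closure of $\mathcal K$.

Every region of $\mathbf f$ has interior, so $k\mapsto C[k]$ maps $L^\infty$ onto $\mathbb R^{\mathcal A_{\mathbf f}\times\mathcal Y}$ and is an open map. For any $\theta>0$, we can therefore find $k,\lambda,\mathbf f'$ with $\|k\|_\infty\le\theta$ and
$$C[g+k]+\lambda\big(C(\mathbf f',\rho)-C[\rho]\big)=0.$$
For all small $\epsilon>0$, the functions
$$f_v\big((1-\epsilon\lambda)\rho+\epsilon(g+k)\big)+\epsilon\lambda\rho f'_v$$
are nonnegative and sum to $\rho+\epsilon(g+k)$. They define a classifier with joint matrix exactly $C[\rho]$. In particular, their sum is a probability density with mean $q$, and it belongs to $S$. Hence $d(t+\epsilon)\le d(t)+\epsilon\theta$.

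The upper right derivative of $d$ is therefore nonpositive wherever $d<c_0$. Since $d$ is continuous and $d(0)=0$, it vanishes identically. So $\rho_1\in S$, which means $\mathcal U^*(\rho_1)\ge\mathcal U^*(\rho_0)$. Exchanging the two densities completes the proof. ∎

## A.5 Proof of Theorem 4

**Claim.** There is a nonempty relatively open set $\mathcal O\subset\mathcal C_q$ of positive matrices such that, for $C\in\mathcal O$, the identity is the only maximizer of $K\mapsto\Psi(KC)$.

**Proof.** Apply Lemma 8 to the distribution with $X=Y$. For small $\epsilon$, every Bayes matrix of the resulting diffuse distribution is close to $\operatorname{diag}(q)$, by compactness and uniqueness of the maximizer. Such a matrix has no zero row. It is then positive, because the posteriors lie in the interior of $\Delta$.

Let $\mathbf f$ be any Bayes classifier, with matrix $C$ and gradient $A$. The achievable set is convex, so $\mathbf f$ maximizes $\langle A,\cdot\rangle$. The rows of $A$ are distinct by regularity, so ties have probability zero. Thus $\mathbf f$ is almost surely deterministic, and
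$$\langle A(v,\cdot)-A(v',\cdot),\,C(v,\cdot)\rangle>0\qquad(v'\ne v).\tag{7}$$

Suppose $\Psi(KC)\ge\Psi(C)$. Then $\mathbf f$ followed by $K$ is also Bayes optimal, hence deterministic. So $K$ is deterministic. Since $C$ and $KC$ are both close to $\operatorname{diag}(q)$, it is the identity $I$.

By (7) and continuity of the gradient, there is $c>0$ such that $\Psi(KC')\le\Psi(C')-c\|K-I\|$ for all $(K,C')$ near $(I,C)$. For $K$ outside a neighborhood of $I$, compactness preserves the strict inequality $\Psi(KC')<\Psi(C')$ when $C'$ is near $C$. This proves the claim. ∎

We will also use the following consequence of analyticity. Let $\Lambda$ be a linear map. Suppose that, on $\mathcal O$, the derivative of $\Psi$ vanishes in every direction preserving $q$ and $\Lambda$. Then the same holds at all positive matrices of $\mathcal C_q$. Integrating along segments shows that $\Psi$ is a function of $\Lambda$ there. Mixing with a positive matrix and taking a limit extends this to all of $\mathcal C_q$.

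**Part 1.** If $s$ suffices, then $\Psi=\overline\Psi$ on $\mathcal O$, and Theorem 1 makes it a function of the moment table there. Apply the preceding observation with $\Lambda=\operatorname{Mom}$. Conversely, $\operatorname{Mom}(KC)$ is determined by $K$ and $\operatorname{Mom}(C)$. So if $\Psi$ is a function of the moment table, then so is $\overline\Psi$, and Theorem 1 applies.

For the gradient formulation, note that $A$ annihilates the directions preserving $q$ and $\operatorname{Mom}$ exactly when $A(v,y)=c(y)+\alpha_v+\langle\beta_v,s(y)\rangle$.

**Part 2.** Suppose thresholding suffices. View $C\in\mathcal O$ as a distribution and apply Lemma 8. Let $C_\epsilon$ be the matrix of a Bayes optimal threshold rule for the resulting diffuse distribution. Every limit point of $C_\epsilon$ has the form $KC$ and has utility $\overline\Psi(C)$. By the claim, $C_\epsilon\to C$.

For small $\epsilon$, the matrix $C_\epsilon$ is therefore positive and all predictions are used. By Lemma 9, the gradient at $C_\epsilon$ has the form (6). It annihilates every direction preserving $q$ and the binary confusion matrices. By continuity, so does the gradient at $C$. Analyticity now gives the conclusion.

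Conversely, suppose $\Psi$ is a function of the pairs $(\mathrm{TP}_m,\mathrm{FP}_m)$. Independent noisy copies of the labels realize every tuple of such pairs, and realize the interior tuples by positive matrices. Applying regularity to errors in a single bit shows that $\Psi$ is nondecreasing in each $\mathrm{TP}_m$ and nonincreasing in each $\mathrm{FP}_m$. Given any classifier, replace bit $m$ by the threshold rule on $\eta_m$ with the same positive rate. This cannot decrease $\mathrm{TP}_m$ or increase $\mathrm{FP}_m$, so thresholding suffices. ∎

## A.6 Proof of Theorem 5

Condition on the estimates $\hat\eta_m$. All limits below are in probability. We have $\mathrm E\|z(X)-\eta(X)\|_1\to0$. The distance between $\hat w$ and the law of $z(X)$ also tends to zero, since its expectation is at most $\sqrt{(B+1)^M/N}$.

Start from the true law of $(z(X),Y)$ and flip labels at random so that their conditional means become exactly $z$. This needs total flipping probability at most $\mathrm E\|z(X)-\eta(X)\|_1$. Then replace the law of $z(X)$ by $\hat w$. The result is feasible in step 3, and its label law tends to $q$. Since $\hat q\to q$, the label law of $\hat{\mathbb P}$ tends to $q$ as well.

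The moment tables of $C(h,\hat{\mathbb P})$ and $C(h\circ z,\mathbb P)$ differ by $o(1)$, uniformly in $h$. By Theorem 4, $\Psi$ is a function of the moment table on $\mathcal C_q$. Compactness and continuity therefore give
$$\sup_h\big|\Psi(C(h,\hat{\mathbb P}))-\Psi(C(h\circ z,\mathbb P))\big|\to0.$$

Finally, a Bayes optimal marginal rule can be approximated in $L^1$, under the law of $\eta(X)$, by continuous randomized rules $h$. For each continuous $h$, we have $h(z(X))\to h(\eta(X))$ in $L^1$. Hence $\max_h\Psi(C(h\circ z,\mathbb P))\to\mathcal U^*(\mathbb P)$. Combining this with the last display proves consistency. ∎

## A.7 Proof of Corollary 6

The DTA utility is a polynomial in $C$. Its gradient is
$$A(v,y)=N\,\mathrm E\big[u\mid\text{the first instance has prediction }v\text{ and labels }y\big].$$
It is regular at every $q$ of full support. Indeed, monotonicity makes the perfect matrix its only maximizer. Correcting the first instance never hurts, and it helps strictly when the other instances are predicted correctly. That event has positive probability when $C$ is positive.

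Theorem 4 imposes linear conditions on $A$. For marginals, $A(v,y)-A(v',y)$ must be affine in $y$. For thresholds, $A$ must have the form $c(y)+\sum_mv_m(\alpha_m+\lambda_my_m)$. These conditions must hold at all positive $C$, and $A$ is a homogeneous polynomial in $C$. They are therefore equivalent to the same conditions on its coefficients. By symmetry between instances, the coefficients are positive multiples of $u$, viewed as a function of the first instance with the other $N-1$ held fixed.

Expand $u$ as a multilinear polynomial in the bits $v_i,y_i$, $1\le i\le NM$. It is invariant under simultaneous permutations of these positions.

**Part 1.** The condition is $\partial_{v_i}\partial_{v_j}u=\partial_{v_i}\partial_{y_j}u=0$ for distinct positions $i,j$ of one instance. Since $M\ge2$, symmetry extends it to all distinct positions. Equivalently, the only monomials containing a prediction bit are $v_i$ and $v_iy_i$. By symmetry, this is the stated form.

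**Part 2.** The condition is $\partial_{y_i}\partial_{y_j}\partial_{v_l}u=0$ for positions $i\ne j$ and $l$ of one instance. Since $M\ge3$, symmetry extends it to all positions $i\ne j$ and $l$. Equivalently,
$$u=c(y)+a_0(v)+\sum_ia_i(v)y_i.$$
After averaging over permutations, $c$ depends only on $\pi$, $a_0$ only on $\gamma$, and $a_i$ is a common function of $(\gamma,v_i)$. This is the stated form.

**Part 3.** The $F_1$ measure is monotone. If the marginals of order $M-1$ sufficed, the coefficient of $y_1\cdots y_M$ in the first instance would not depend on its prediction $v$. Fix all bits of the other instances at zero.

For $v=\mathbf 0$ we have $u=\prod_m(1-y_m)$, and the coefficient is $(-1)^M$. For $v=\mathbf 1$ we have $u=2-2M/(M+j)$, where $j=\sum_my_m$. The coefficient is the $M$th forward difference of this function at $j=0$, which has sign $(-1)^{M+1}$. The two coefficients differ. ∎
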